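# Generalized Linear Complementarity Problems with Three or More Pieces without Complete Enumeration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generalized linear complementarity problem with $m$ equations of $k$ linear pieces each can be solved by enumerating $k^m$ linear programs. It is shown that for each fixed $k\ge3$, for any number of unknowns and arbitrary data, $O(c_k^m)$ linear programs suffice, where $c_k<k$. They yield a point in every connected component of the solution set. As $k\to\infty$ one may take $c_k=k-(\ln k)^2/\ln\varphi+O(\ln k\,\ln\ln k)$, where $\varphi$ is the golden ratio. Up to the error term this is also the growth rate of the largest number of isolated roots and, under the Strong Exponential Time Hypothesis, the best base of any deterministic algorithm that decides solvability.

---

We are concerned with the amount of enumeration needed to solve the generalized linear complementarity problem of Mangasarian [12], which asks for an $x$ in $R^n$ with

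$$M^ix+q^i\ge0,\quad i=1,\dots,k,\qquad \prod_{i=1}^k(M^ix+q^i)_j=0,\quad j=1,\dots,m. \tag{1}$$

Here the $M^i$ are $m\times n$ matrices and the $q^i$ lie in $R^m$. No relation between $m$ and $n$ is assumed. The solutions of (1) are the roots of the system

$$\min_{1\le i\le k}\,(M^ix+q^i)_j=0,\qquad j=1,\dots,m, \tag{2}$$

studied by Eaves [7]. The linear complementarity problem and its generalization by Cottle and Dantzig [4] are special cases. Mangasarian showed that whenever (1) is solvable, there is a cost vector $p$ for which it is solved by the linear program

$$\text{Minimize } p^Tx\quad\text{subject to } x\in S=\{x\mid M^ix+q^i\ge0,\ i=1,\dots,k\}. \tag{3}$$

His $p$ is in general built from a solution. He noted that only enumerative methods were available for the general system (2), and he asked when a suitable $p$ can be found easily.

Later work has shown that solvability is NP-complete already for $k=2$ [3], and has produced efficient methods for special classes of matrices; see [11] for a recent account. For general data one can choose a vanishing piece in each equation, which leads to $k^m$ linear programs, or use a double description method [6], or list the vertices of $S$ [1]. By the Upper Bound Theorem [13] the last method visits $(O(k))^{m/2}$ vertices when $n=m$. For $n=2m$, however, $S$ can be a product of $m$ polygons with $k^m$ vertices in all. We know of no earlier bound $c^m$ with $c<k$ that holds for all $n$, either for the work or for the number of isolated roots. Our principal result, Theorem 1, gives such a bound for every $k\ge3$ and determines the best possible saving $k-c$ asymptotically.

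Several ideas are borrowed. Recovering a vertex from the edges that ascend or from those that descend goes back to the proofs of the Upper Bound Theorem in [13,15]. Weighing solutions that are easy to hit at random against solutions that have short descriptions is the theme of Paturi, Pudlák and Zane [14]. Lemma 3 follows the block construction of covering codes in [5]. In Theorem 5 we pack a polynomial into the digits of one number and guess the unwanted digits, as Williams [16] did for orthogonal vectors.

Let $X$ be the solution set of (1). We assume that the $km$ rows of the $M^i$ span $R^n$. This is arranged by deleting dependent columns of the stacked matrix, which affects neither solvability nor the number of connected components of $X$. Call a list of cost vectors *complete* if every connected component of $X$ contains a point that is the unique solution of (3) for some $p$ in the list. Solving the programs of a complete list decides whether (1) is solvable and finds all its isolated roots.

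Statements about running time refer to integer data of total length $L$, for which each linear program takes polynomial time [10]. The other upper bounds hold for real data. Constants in bounds such as $O(c^m)$ may depend on $k$ and $c$, but not on $n$ or the data. The Strong Exponential Time Hypothesis (SETH) [8] asserts that for each $\delta>0$ there is a $w$ such that satisfiability of formulas with $\nu$ variables and clauses of at most $w$ literals cannot be decided in time $O(2^{(1-\delta)\nu})$. We write $\varphi=(1+\sqrt5)/2$.

**Theorem 1.** *For each $k\ge3$ there are numbers $\kappa_k\le c_k<k$ with the following properties.*

*(a) Every problem (1) has a complete list of $O(c_k^m)$ cost vectors, which can be computed deterministically in time $c_k^mL^{O(1)}$. The set $X$ has at most $c_k^m$ connected components.*

*(b) For infinitely many $m$ there is a problem (1), with suitable $n$, that has exactly $\kappa_k^m$ roots.*

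*(c) If SETH holds and $c<\kappa_k$, then no deterministic algorithm decides the solvability of (1) for all $m$ and $n$ in time $c^mL^{O(1)}$.*

*(d) As $k\to\infty$, both $c_k$ and $\kappa_k$ are of the form*

$$k-\frac{(\ln k)^2}{\ln\varphi}+O(\ln k\,\ln\ln k). \tag{4}$$

The restriction $k\ge3$ is necessary in (a), since the system $\min\{x_j,1-x_j\}=0$, $j=1,\dots,m$, has $2^m$ roots. Theorem 1 will follow from two upper bounds, Theorems 2 and 3, and two lower bounds, Theorems 4 and 5.

We first fix notation. Number the $km$ pieces in (2) by $u=1,\dots,km$ and write them as $\ell_u(x)=a_u^Tx+q_u$. The indices belonging to equation $j$ form the *block* $U_j$. A *selection* is a set with exactly one index from each block. A *basis* is a set $B$ of $n$ indices whose rows $a_u$ are linearly independent, and $x^B$ is the point at which $\ell_u=0$ for all $u\in B$. For $v\in S$ let $T(v)=\{u\mid\ell_u(v)=0\}$.

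Put $g=\sum_u\omega^ua_u$, and choose the positive numbers $\omega$, $\Lambda$ and $\varepsilon<1$ so that the following hold.

(P1) The vector $g$ is not a linear combination of fewer than $n$ rows.

(P2) The coordinates of $g$ in every basis are smaller than $\Lambda$ in absolute value.

(P3) For every $x$, the rows $a_u$ with $\ell_u(x)=-\varepsilon^u$ are linearly independent.

(P4) If $B$ is a basis and $|\ell_u(x)|\le\varepsilon$ for all $u\in B$, then for each $u$ with $\ell_u(x^B)\ne0$ the number $\ell_u(x)$ has the sign of $\ell_u(x^B)$ and exceeds $\varepsilon$ in absolute value.

This is the usual perturbation method [2]. For real data it suffices to take $\omega$ large, then $\Lambda$ large, and $\varepsilon$ small. For integer data let $\Delta\ge1$ be an integer of polynomial length that bounds all minors of the stacked matrix. Then we may take

$$\omega=\Delta+2,\qquad \Lambda=1+\Delta\sum_u\omega^u,\qquad \varepsilon=\frac1{2(n+1)\Delta^2}.$$

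Indeed, the determinant of $g$ and $n-1$ independent rows is a nonzero polynomial in $\omega$ with integer coefficients bounded by $\Delta$, which gives (P1). Cramer's rule gives (P2). A minimal dependent set violating (P3) would give $\sum z_uq_u+\sum z_u\varepsilon^u=0$ with at most $n+1$ nonzero integers $|z_u|\le\Delta$, and the nonzero term of lowest order in $\varepsilon$ outweighs the rest. In (P4) we have $|\ell_u(x^B)|\ge1/\Delta$ and $|\ell_u(x)-\ell_u(x^B)|\le n\Delta\varepsilon$.

For a basis $B$ write $g=\sum_{u\in B}y_ua_u$. By (P1), $B$ is the union of $B^+=\{u\mid y_u>0\}$ and $B^-=\{u\mid y_u<0\}$. All our cost vectors will have one of the two forms

$$p^+(A)=g+\Lambda\sum_{u\in A}a_u,\qquad p^-(A)=-g+\Lambda\sum_{u\in A}a_u, \tag{5}$$

where $A$ is a set of indices.

**Lemma 1.** *Let $v\in S$ and let $B\subseteq T(v)$ be a basis. If $B^-\subseteq A\subseteq T(v)$, then $v$ is the unique solution of (3) for $p=p^+(A)$. If $B^+\subseteq A\subseteq T(v)$, the same holds for $p=p^-(A)$.*

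*Proof.* In either case (P2) gives $p=\sum_{u\in T(v)}s_ua_u$ with all $s_u\ge0$ and with $s_u>0$ on $B$. For $x\in S$ we therefore have $p^Tx-p^Tv=\sum s_u\ell_u(x)\ge0$, and equality forces $x=x^B=v$. □

The set $X$ is a union of faces of $S$, and $g^Tx$ has compact sublevel sets on $S$. Hence $g^Tx$ attains its minimum on each connected component of $X$. We call such a minimizer a *lowest root*. The next lemma shows that a lowest root needs at most one negative coordinate in each block, however large $n$ is and however degenerate the root.

**Lemma 2.** *Let $v$ be a lowest root and let $\sigma\subseteq T(v)$ be a selection. Then there are a basis $B\subseteq T(v)$ with $B^-\subseteq\sigma$ and a point $\bar x$ such that*

$$\ell_u(\bar x)\ge-\varepsilon^u\ \text{ for all }u,\qquad \ell_u(\bar x)=-\varepsilon^u\ \text{ for }u\in B\setminus\sigma. \tag{6}$$

*In particular $v$ is the unique solution of (3) for $p=p^+(\sigma)$.*

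*Proof.* The face $F=\{x\in S\mid\ell_u(x)=0,\ u\in\sigma\}$ is a convex subset of $X$ containing $v$. Hence $v$ minimizes $g^Tx$ on $F$. Consider the relaxed program

$$\text{Minimize } g^Tx\quad\text{subject to } \ell_u(x)=0\ \ (u\in\sigma),\quad \ell_u(x)\ge-\varepsilon^u\ \ (u\notin\sigma).$$

It is feasible, and it is bounded because $g$ is a positive combination of the rows. Let $\bar x$ solve it. By duality and Carathéodory's theorem, $g=\sum_{u\in B}y_ua_u$, where the rows in $B$ are independent, their constraints are active at $\bar x$, all $y_u$ are nonzero, and $y_u>0$ for $u\notin\sigma$. By (P1), $B$ is a basis. Thus $B^-\subseteq\sigma$ and (6) holds.

By (P4), applied to $\bar x$, the point $x^B$ lies in $F$. Therefore

$$0\ge g^Tv-g^Tx^B=\sum_{u\in B\setminus\sigma}y_u\ell_u(v).$$

Every term on the right is nonnegative, so every term vanishes and $B\subseteq T(v)$. The last assertion follows from Lemma 1. □

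The following lemma replaces random choices of $A$ by a fixed list.

**Lemma 3.** *Fix a probability distribution $\mu$ on a finite set $\Sigma$, and numbers $c>c_0\ge1$. In time $c^mm^{O(1)}$ one can generate $O(c^m)$ elements of $\Sigma^m$ that include a member of every product set $D_1\times\dots\times D_m$ with $\prod_j\mu(D_j)\ge c_0^{-m}$.*

*Proof.* We may increase $c_0$ slightly so that it is rational. Let $C=|\Sigma|$, let $\mu_0$ be the least positive mass of $\mu$, and fix a positive integer $s$. There are at most $2^{Cs}$ product sets $D\subseteq\Sigma^s$. If $D$ has product measure $\mu(D)>0$, then a sequence of independent random elements of $\Sigma^s$ misses $D$ in its first $\lceil Cs/\mu(D)\rceil$ terms with probability at most $e^{-Cs}$. Hence there is one sequence, of length $K=\lceil Cs\mu_0^{-s}\rceil$, that meets each such $D$ within its first $2Cs/\mu(D)$ terms. This sequence is a fixed finite table.

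Let $h=\lceil m/s\rceil$. List the concatenations of its terms numbered $i_1,\dots,i_h$, truncated to length $m$, for all tuples with

$$i_1i_2\cdots i_h\le c_0^m(2Cs)^h.$$

Padding a given product set with factors $\Sigma$ and cutting it into $h$ parts shows that the list meets it. The number of tuples is at most

$$c_0^m(2Cs)^h\sum_{i_1,\dots,i_h\le K}\frac1{i_1\cdots i_h}\le c_0^m\bigl(2Cs(1+\ln K)\bigr)^h.$$

Since $\ln K=O(s)$, this is $O(c^m)$ when $s$ is large enough. Depth-first search generates the tuples in the stated time, because any initial segment within the bound can be completed by ones. □

We can now improve on enumeration for every $k\ge3$, with cost vectors that do not depend on the $q^i$.

**Theorem 2.** *Let $k\ge3$ and $\lambda>0$, and put*

$$\theta=\frac1{1+\lambda},\qquad W=1+\sum_{t=2}^k\binom kt t^{-\lambda},\qquad b=W^\theta(k-1)^{1-\theta}+(k-1)^\theta.$$

*Suppose that $W\le(k-1)^2$. Then for every*

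$$c>c_0=\bigl(k^\lambda b^{1+\lambda}\bigr)^{1/(1+2\lambda)} \tag{7}$$

*there is a list of $O(c^m)$ cost vectors, computable from the $M^i$ alone in time $c^mL^{O(1)}$, that is complete for all $q^1,\dots,q^k$. For all sufficiently large $\lambda$ the hypothesis on $W$ holds and $c_0<k$.*

*Proof.* Define

$$\alpha=\frac1b\Bigl(\frac W{k-1}\Bigr)^{\theta},\qquad \gamma=\frac{(k-1)^\theta}b,\qquad \alpha'=\frac1b\Bigl(\frac{k-1}W\Bigr)^{1-\theta},\qquad \gamma'=\frac{(k-1)^{\theta-1}}b.$$

The hypothesis on $W$ gives $\alpha\le\gamma$ and $\gamma'\le\alpha'$. Since $\theta\lambda=1-\theta$, we have

$$(k-1)\alpha+\gamma=1,\qquad W\alpha'+(k-1)\gamma'=1,\qquad \alpha^\lambda\alpha'=\gamma^\lambda\gamma'=b^{-1-\lambda}. \tag{8}$$

Consequently the following are probability distributions on the subsets of a block.

- $\mu^0$ gives mass $1/k$ to each singleton.
- $\mu^+$ gives mass $\alpha$ to each singleton and $\gamma-\alpha$ to the empty set.
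- $\mu^-$ gives mass $\gamma'$ to each singleton, $\alpha'-\gamma'$ to the empty set, and $t^{-\lambda}\alpha'$ to each set of size $t\ge2$.

Identify a set $A$ of indices with the $m$-tuple of the sets $A\cap U_j$, and apply Lemma 3 to each distribution. Take the vectors $p^+(A)$ from the lists for $\mu^0$ and $\mu^+$, and the vectors $p^-(A)$ from the list for $\mu^-$.

Let $v$ be a lowest root, and put $T_j=T(v)\cap U_j$ and $t_j=|T_j|\ge1$. Fix a selection $\sigma\subseteq T(v)$ and take $B$ from Lemma 2. Let $D_j^0$ consist of the singletons contained in $T_j$, so that $\mu^0(D_j^0)=t_j/k$. Define $D_j^+$ and $D_j^-$ as follows.

| Block $j$ | $D_j^+$ | $\mu^+(D_j^+)$ | $D_j^-$ | $\mu^-(D_j^-)$ |
|---|---|---|---|---|
| $t_j=1$, $T_j\subseteq B^-$ | $\{T_j\}$ | $\alpha$ | $\{\emptyset,T_j\}$ | $\alpha'$ |
| $t_j=1$, $T_j\not\subseteq B^-$ | $\{\emptyset,T_j\}$ | $\gamma$ | $\{T_j\}$ | $\gamma'$ |
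| $t_j\ge2$ | $\{\sigma\cap U_j\}$ | $\alpha$ | $\{T_j\}$ | $t_j^{-\lambda}\alpha'$ |

By Lemmas 1 and 2, $v$ is the unique solution of (3) for $p^+(A)$ whenever $A$ lies in $\prod_jD_j^0$ or in $\prod_jD_j^+$, and for $p^-(A)$ whenever $A$ lies in $\prod_jD_j^-$. By (8), in each row of the table

$$\mu^0(D_j^0)^\lambda\,\mu^+(D_j^+)^\lambda\,\mu^-(D_j^-)=k^{-\lambda}b^{-1-\lambda}=c_0^{-(1+2\lambda)}.$$

Multiplying over $j$ shows that one of the three product sets has measure at least $c_0^{-m}$. The corresponding list meets it, which proves completeness.

Finally, as $\lambda\to\infty$ we have $W\to1$, $\theta\to0$ and

$$b=k-\theta(k-2)\ln(k-1)+o(\theta).$$

Since $k\ge3$, we get $b<k$, and hence $c_0<k$, for large $\lambda$. □

With $\lambda=6$, Theorem 2 allows $c=2.97$, $3.88$ and $4.77$ for $k=3$, $4$ and $5$.

The sharp saving for large $k$ requires a further step. If a lowest root admits few selections, then nearly all of its surplus zero pieces lie in a small set of blocks. If in addition $B^-$ is large, then $B^+$ differs little from the active set at a vertex of the perturbed polyhedron defined by these blocks alone. Such vertices can be listed.

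We use the Upper Bound Theorem [13] in the following form. A polytope of dimension $d\ge1$ with at most $N$ facets has at most

$$\binom{N-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{N-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1} \tag{9}$$

vertices. For $N>d\ge2$ this number is attained by the polar of a cyclic polytope, which is simple and may be taken rational. The golden ratio enters through the Fibonacci numbers:

$$\varphi^{N-1}\le\sum_{r\ge0}\binom{N-r}r\le\varphi^N. \tag{10}$$

One additional inequality makes a pointed polyhedron bounded without removing a vertex. By (9) and (10), a polyhedron defined by $N$ inequalities therefore has at most $2\varphi^{N+1}$ minimal faces.

**Theorem 3.** *Let $k\ge3$ be so large that $\tau=k/(100\ln k)^2$ exceeds $1$, and put*

$$\delta=\frac{(\ln\tau)^2}{k\ln\varphi}.$$

*For every $c>ke^{-\delta}$, each problem (1) has a complete list of $O(c^m)$ cost vectors, computable in time $c^mL^{O(1)}$.*

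*Proof.* Let $\eta=2/\log_2k$, so that $k^\eta=4$. For the values of $k$ considered, $2\eta\le1$ and $e^{-\delta}\ge1/2$. For a set $H$ of blocks let $U_H$ be their union, and let

$$P_H=\{x\mid\ell_u(x)\ge-\varepsilon^u,\ u\in U_H\}.$$

The list has three parts.

(i) The vectors $p^+(A)$ for the selections $A$ given by Lemma 3, applied to the uniform distribution on a block with $c_0=ke^{-\delta}$.

(ii) The vectors $p^+(A)$ for all sets $A$ that have at most one index in each block and satisfy $|A|\le(1-\eta)m$.

(iii) The vectors $p^-(I\cup E)$ obtained as follows. Choose a set $H$ of at most $\delta m/\ln\tau$ blocks. Choose a minimal face of $P_H$, and let $B'\subseteq U_H$ be its set of active constraints. Choose $I\subseteq B'$ with $|B'\setminus I|\le2m$. Choose any set $E$ of at most $2\eta m$ indices.

(Completeness) Let $v$ be a lowest root and put $t_j=|T(v)\cap U_j|$. If $\prod_jt_j\ge e^{\delta m}$, then one of the selections in (i) is contained in $T(v)$, and Lemma 2 applies. Assume therefore that

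$$\sum_j\ln t_j<\delta m. \tag{11}$$

Fix a selection $\sigma\subseteq T(v)$, and take $B$ and $\bar x$ from Lemma 2. If $|B^-|\le(1-\eta)m$, then $p^+(B^-)$ occurs in (ii), and Lemma 1 applies. So assume also that $|\sigma\setminus B^-|<\eta m$. We show that $p^-(B^+)$ occurs in (iii), which suffices by Lemma 1.

Let $H$ be the set of blocks with $t_j>\tau$. By (11), $|H|\le\delta m/\ln\tau$. For $1\le t\le\tau$, concavity of the logarithm gives $t-1\le\tau\ln t/\ln\tau$. Hence

$$|T(v)\setminus(\sigma\cup U_H)|=\sum_{j\notin H}(t_j-1)\le\frac{\tau\delta m}{\ln\tau}=\frac{\tau\ln\tau}{k\ln\varphi}\,m\le\eta m. \tag{12}$$

Put $I=(B\setminus\sigma)\cap U_H$. Then $I\subseteq B^+$, because $B^-\subseteq\sigma$. Put $E=B^+\setminus I$. Each index in $E$ lies in $\sigma\setminus B^-$ or is counted in (12), so $|E|\le2\eta m$.

By (6), the point $\bar x$ lies in $P_H$ and the constraints in $I$ are active there. Thus some minimal face of $P_H$ has an active set $B'\supseteq I$. By (P3) and (12),

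$$|B'|\le n=|B|\le|I|+m+\eta m.$$

Hence $|B'\setminus I|\le2m$, and $B^+=I\cup E$ is one of the sets in (iii).

(Length and time) Part (i) has $O(c^m)$ members. Part (ii) has at most $2^mk^{(1-\eta)m}=(k/2)^m$.

In (iii) there are at most $2^m$ sets $H$. Each satisfies

$$|U_H|\le\frac{k\delta m}{\ln\tau}=\frac{m\ln\tau}{\ln\varphi}\le3m\ln k,$$

so $P_H$ has at most $2\varphi\tau^m$ minimal faces. For $0<a\le N$, a set of at most $N$ elements has at most $(eN/a)^a$ subsets of size at most $a$. There are thus at most $(5\ln k)^{2m}$ choices of $I$, and at most $(ek/(2\eta))^{2\eta m}\le(16e)^m\le44^m$ choices of $E$. Part (iii) therefore has at most

$$2\varphi\bigl(2200\,\tau(\ln k)^2\bigr)^m\le2\varphi\,(k/2)^m$$

members. By (P3), a nonempty $P_H$ is a simple polyhedron modulo its lineality space. Its minimal faces can therefore be listed by pivoting, in polynomial time for each face [1]. □

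We turn to the lower bounds. They are suggested by the last case of the preceding proof. A few equations carry the inequalities of many small polytopes, and each remaining equation chooses a vertex of one of these polytopes. Let $N=N(k)$ be the least number of facets of a simple rational polytope with at least $k$ vertices, and define

$$\kappa_k=k^{(k-1)/(k-1+N)}. \tag{13}$$

**Theorem 4.** *Let $k\ge3$. Whenever $m$ is a multiple of $k-1+N$, there is a problem (1) with integer data and exactly $\kappa_k^m$ roots. Moreover, as $k\to\infty$,*

$$\kappa_k\ge k-N\ln k\ge k-\frac{(\ln k)^2}{\ln\varphi}-O(\ln k\,\ln\ln k).$$

*Proof.* Let $P=\{y\mid\psi_f(y)\ge0,\ f=1,\dots,N\}$ be such a polytope, where the affine functions $\psi_f$ have integer coefficients. Choose $k$ of its vertices $y^1,\dots,y^k$, and let $F_i$ be the set of facets through $y^i$. The system

$$\psi_f(y)\ge0,\quad f=1,\dots,N,\qquad \min_{1\le i\le k}\ \sum_{f\in F_i}\psi_f(y)=0 \tag{14}$$

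has exactly the solutions $y^1,\dots,y^k$.

Take $V$ copies of (14) in separate variables, where $k-1$ divides $V$. Any $k-1$ inequalities $\psi\ge0,\ \psi',\ldots\ge0$ can be written as the single equation

$$\min\{0,\psi,\psi',\dots\}=0 \tag{15}$$

with $k$ pieces. We obtain a system (2) with $m=V+VN/(k-1)$ equations and $k^V=\kappa_k^m$ roots.

For any $N'\ge3$, (10) shows that $\binom{N'-r}r\ge\varphi^{N'-1}/N'$ for some $r$ with $1\le r<N'/2$. By (9) with $d=2r$, some simple rational polytope with $N'$ facets has at least this many vertices. Hence $N\le\ln k/\ln\varphi+O(\ln\ln k)$. Finally

$$\kappa_k=k\exp\Bigl(-\frac{N\ln k}{k-1+N}\Bigr)\ge k-N\ln k.\qquad\square$$

A large number of roots does not by itself make one root hard to find. We shall couple the copies of (14) so that two additional inequalities test an entire Boolean formula. No equation is spent on an individual clause, and this is what preserves the base $\kappa_k$.

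**Theorem 5.** *Let $k\ge3$ and $c<\kappa_k$. If a deterministic algorithm decides the solvability of (1) for this $k$ and all $m$ and $n$ in time $c^mL^{O(1)}$, then SETH is false.*

*Proof.* We may write $c=\kappa_k^{1-\delta}$ with $0<\delta<1$. Put $\epsilon=\delta/6$, fix a clause width $w$, and consider formulas with a large number $\nu$ of variables. In this proof "bounded" means bounded in terms of $k$, $w$ and $\delta$.

(From a formula to a polynomial) The Sparsification Lemma [9] writes the given formula, in time $2^{\epsilon\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\epsilon\nu}$ formulas of width $w$, each with at most $C_0\nu$ clauses, where $C_0$ is bounded. In each of them at most $\epsilon\nu$ variables occur in more than $wC_0/\epsilon$ clauses, and we try all values of these variables. It remains to treat at most $2^{2\epsilon\nu}$ formulas in which every variable occurs a bounded number of times.

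Let $d_1,\dots,d_k$ be distinct integers, to be fixed below in terms of $k$ alone. Choose a large constant $a$ and divide the Boolean variables into groups of $\lfloor a\log_2k\rfloor$. Represent the assignments of a group by a fixed surjection from $\{d_1,\dots,d_k\}^a$. This gives variables $\zeta_1,\dots,\zeta_V$ with values in $\{d_1,\dots,d_k\}$, and for large enough $a$,

$$k^V=O\bigl(2^{(1+\epsilon)\nu}\bigr). \tag{16}$$

The indicator that a clause is violated depends on at most $wa$ of the $\zeta_j$. By interpolation it is a polynomial of bounded degree whose coefficients lie in a fixed finite set of rationals. Summing over the clauses and clearing denominators, we obtain

$$\Phi(\zeta)=\Phi_0+\sum_J\Phi_J\,\zeta_{j_1}\cdots\zeta_{j_l}. \tag{17}$$

The sum runs over a family of nonempty words $J=(j_1,\dots,j_l)$, in which letters may repeat, and like terms are not collected. The lengths of the words and the integers $\Phi_J$ are bounded, and each letter occurs in a bounded number of words. The formula is satisfiable if and only if $\Phi$ vanishes somewhere on $\{d_1,\dots,d_k\}^V$.

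(From the polynomial to the coefficients of a series) Color the words greedily, with a bounded number of colors, so that words sharing a letter have different colors. Refine the coloring so that the words of one color $\chi$ have the same length, the same pattern of repeated letters, and the same coefficient $\Phi_\chi$. The number of colors is still bounded.

Form a directed multigraph on the nodes $1,\dots,V$, a source and a sink. For each word $(j_1,\dots,j_l)$ of color $\chi$ insert the arcs

$$\text{source}\to j_1\to\dots\to j_l\to\text{sink},$$

and label them $(\chi,0),\dots,(\chi,l)$ in this order. Number the distinct labels $1,\dots,K$, and let $R$ exceed the greatest word length by $2$. Give each arc with label number $i$ the length $R^{K+1}+R^i$. Let $E_\chi$ be the sum of the lengths of the $l+1$ labels of color $\chi$, and put $E=\max_\chi E_\chi$. These numbers are bounded.

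Since $E_\chi<(l+2)R^{K+1}$, a walk of length $E_\chi$ has at most $l+1<R$ arcs. The digits of its length in base $R$ therefore give the multiplicities of its labels, and so it uses each label of color $\chi$ once and no other label. Words of the same color have no common letter. The walk thus runs from the source to the sink and uses each arc of a single word once. The number $n_\chi\ge1$ of such walks in a word depends only on its pattern, and hence only on $\chi$.

Let $G(t)_{j'j}$ be the sum of $t^{\text{length}}$ over the arcs from $j$ to $j'$. Define $b(t)_j$ in the same way from the arcs from the source to $j$, and $b'(t)_j$ from the arcs from $j$ to the sink. Let $h_1,\dots,h_k$ be further integers, also fixed below. For a *state* $(i_1,\dots,i_V)\in\{1,\dots,k\}^V$, put $\zeta_j=d_{i_j}$, $D=\mathrm{diag}(\zeta)$ and $h=(h_{i_1},\dots,h_{i_V})^T$, and define

$$Y(t)=b'(t)^T\bigl(I-DG(t)\bigr)^{-1}\bigl(h+Db(t)\bigr)=\sum_{s\ge1}Y_st^s. \tag{18}$$

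Expanding the inverse expresses the integer $Y_s$ as a sum over the walks of length $s$ that end at the sink. A walk from the source contributes the product of the $\zeta_j$ at the nodes it visits, counted with multiplicity. A walk starting at a node $j$ contributes the same product with its first factor replaced by $h_{i_j}$. By the preceding paragraph, $Y_{E_\chi}$ is $n_\chi$ times the sum of the monomials of color $\chi$. Therefore

$$\Phi(\zeta)=\Phi_0+\sum_\chi\frac{\Phi_\chi}{n_\chi}\,Y_{E_\chi}. \tag{19}$$

(Reading the coefficients) Let the integer $\Gamma\ge1$ bound all $|d_i|$ and $|h_i|$, let the integer $\Omega\ge1$ bound the number of arcs at each of the nodes $1,\dots,V$, and put $C=2\Gamma\Omega$. At most $V\Omega^r$ walks with $r$ arcs end at the sink, and each contributes at most $\Gamma^r$ in absolute value. Since $r\le s$ for a walk of length $s$, we have $|Y_s|\le VC^s$.

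Put $Z=VC^E$ and fix $t=1/(16ZC)$. Then $\|DG(t)\|_\infty\le1/2$, and the terms of (18) with $s>E$ have absolute values summing to at most $t^E/8$. For integers $\bar Y_1,\dots,\bar Y_E$ in $[-Z,Z]$ we claim that

$$\Bigl|Y(t)-\sum_{s=1}^E\bar Y_st^s\Bigr|\le\frac{t^E}4\quad\Longleftrightarrow\quad Y_s=\bar Y_s\ \text{ for } s=1,\dots,E. \tag{20}$$

The implication from right to left is the tail estimate. If the first disagreement occurs at $s\le E$, the absolute value is at least

$$t^s\Bigl(1-\frac{2Zt}{1-t}\Bigr)-\frac{t^E}8\ge\frac58\,t^E,$$

which proves the converse.

Call $\bar Y$ *accepting* if the right side of (19) vanishes when $\bar Y$ is put in place of $Y$. There are at most $(2Z+1)^E=\nu^{O(1)}$ accepting vectors. The formula is satisfiable if and only if the inequality in (20) holds for some state and some accepting $\bar Y$.

(From the series to problem (1)) Replace each $\psi_f(y)$ in (14) by $\psi_f(y)+\pi_f\xi$, where the $\pi_f$ are integers and $\xi$ is a parameter. Let $y^i(\xi)$ be the point at which the new functions vanish for all $f\in F_i$. Because $P$ is simple, this point is well defined and affine in $\xi$. Every solution of the modified system is one of the $y^i(\xi)$, and all $k$ of them are solutions when $|\xi|$ is small enough.

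Choose an integer vector $o$ whose coordinates in the basis of facet normals indexed by $F_i$ are all nonzero, for every $i$. Write

$$o^Ty^i(\xi)=h_i+d_i\xi.$$

Then $d_i$ is a linear form in $\pi$ with support exactly $F_i$. These forms are distinct, so $\pi$ can be chosen to make the $d_i$ distinct. After multiplying $o$ by a positive integer, all $h_i$ and $d_i$ are integers. These are the numbers used above.

Take $V$ copies of the modified system, with unknowns $y_1,\dots,y_V$. Put $z_j=o^Ty_j$, and substitute for the vector of parameters the affine expression

$$\xi=b(t)+G(t)z.$$

Every solution of the resulting system has $y_j=y^{i_j}(\xi_j)$ for some state. It follows that $z=h+D(b(t)+G(t)z)$, and hence that $b'(t)^Tz=Y(t)$.

Conversely, for any state this linear equation has a unique solution $z$, and $\|z\|_\infty\le2\Gamma+1$. Then $\|\xi\|_\infty\le\Omega t(2\Gamma+2)$, which tends to zero as $\nu$ grows. So the points $y_j=y^{i_j}(\xi_j)$ form a solution. Thus the values of the linear function $b'(t)^Tz$ on the solution set are exactly the numbers $Y(t)$ of all the states.

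For an accepting $\bar Y$, add the two linear inequalities that express the left side of (20) with $b'(t)^Tz$ in place of $Y(t)$. Pack all inequalities as in (15), repeating one if necessary to fill the last equation, and clear denominators. This gives a problem (1) of length $\nu^{O(1)}$ with

$$m=V+\Bigl\lceil\frac{VN+2}{k-1}\Bigr\rceil.$$

The formula is satisfiable if and only if one of these $\nu^{O(1)}$ problems is solvable.

By (13), $c^m=O(k^{(1-\delta)V})$. By (16), the total time for the original formula is at most

$$2^{2\epsilon\nu}\,2^{(1-\delta)(1+\epsilon)\nu}\,\nu^{O(1)}\le2^{(1-\delta/2)\nu}\,\nu^{O(1)}.$$

Since $\delta$ does not depend on $w$, SETH is false. □

*Proof of Theorem 1.* When Theorem 3 applies, choose $c_k$ strictly between $ke^{-\delta}$ and $\min\{k,\,ke^{-\delta}+1\}$, with $\delta$ as in that theorem. For the remaining $k\ge3$, take $c_k<k$ from Theorem 2. This gives the lists in (a).

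Distinct components require distinct members of a complete list, so $X$ has $O(c_k^m)$ components. If $X$ has $r$ components, then $h$ copies of the problem in separate variables have $r^h$. Thus $r^h=O(c_k^{hm})$ for all $h$, and $r\le c_k^m$.

Parts (b) and (c) are Theorems 4 and 5, and (a) and (b) give $\kappa_k\le c_k$. Since $\ln\tau=\ln k-O(\ln\ln k)$, we have

$$c_k\le k-k\delta+O(k\delta^2)+1=k-\frac{(\ln k)^2}{\ln\varphi}+O(\ln k\,\ln\ln k).$$

Together with the estimate in Theorem 4 this proves (d). □

The first of the following examples shows the size of the construction in Theorem 4. The second gives a better lower bound on the number of roots when $k=3$.

**Example 1.** Let $k=100$. By (9), a polytope with $11$ facets has at most $77$ vertices, while the polar of the cyclic $6$-polytope with $12$ vertices has $112$. Hence $N=12$. With $V=33$ copies of (14), the $396$ inequalities fill four equations (15). We obtain $37$ equations in $198$ unknowns with exactly $100^{33}$ roots, and $\kappa_{100}=100^{33/37}\approx60.8$.

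**Example 2.** The system

$$\min\{1+x_1,\ 1+x_2,\ 1-x_1-x_2\}=0,\qquad \min\{1-x_1,\ 1-x_2,\ 1+x_1+x_2\}=0$$

has the six roots $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. Copies of it give $6^{m/2}$ roots for even $m$. For $k=3$ the growth rate of the largest number of isolated roots therefore lies between $\sqrt6\approx2.45$ and $2.97$.

Theorem 1 determines the leading term of the saving over enumeration, unconditionally for the number of roots and for complete lists, and under SETH for all deterministic algorithms. It does not determine the exact base for any particular $k\ge3$, and Theorem 3 as stated applies only when $k$ is in the millions. For large $k$ the extremal problems have more unknowns than equations, so the lower bounds do not apply to square systems, where the base is at most of order $\sqrt k$. It would be interesting to know whether, under SETH, the best base for deciding solvability equals the growth rate of the number of isolated roots for each single $k$.

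## References

1. D. Avis & K. Fukuda: "A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra", Discrete and Computational Geometry 8, 1992, 295-313.

2. A. Charnes: "Optimality and degeneracy in linear programming", Econometrica 20, 1952, 160-170.

3. S. J. Chung: "NP-completeness of the linear complementarity problem", Journal of Optimization Theory and Applications 60, 1989, 393-399.

4. R. W. Cottle & G. B. Dantzig: "A generalization of the linear complementarity problem", Journal of Combinatorial Theory 8, 1970, 79-90.

5. E. Dantsin, A. Goerdt, E. A. Hirsch, R. Kannan, J. Kleinberg, C. Papadimitriou, P. Raghavan & U. Schöning: "A deterministic $(2-2/(k+1))^n$ algorithm for k-SAT based on local search", Theoretical Computer Science 289, 2002, 69-83.

6. B. De Schutter & B. De Moor: "The extended linear complementarity problem", Mathematical Programming 71, 1995, 289-325.

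7. B. C. Eaves: "Solving piecewise-linear convex equations", Mathematical Programming Study 1, 1974, 96-119.

8. R. Impagliazzo & R. Paturi: "On the complexity of k-SAT", Journal of Computer and System Sciences 62, 2001, 367-375.

9. R. Impagliazzo, R. Paturi & F. Zane: "Which problems have strongly exponential complexity?", Journal of Computer and System Sciences 63, 2001, 512-530.

10. L. G. Khachiyan: "A polynomial algorithm in linear programming", Soviet Mathematics Doklady 20, 1979, 191-194.

11. H. Ma, L. A. Végh & A. Vladu: "Newton steps are faster for linear complementarity problems", arXiv:2611.07815, 2026.

12. O. L. Mangasarian: "Generalized linear complementarity problems as linear programs", University of Wisconsin Computer Sciences Technical Report No. 339, October 1978.

13. P. McMullen: "The maximum numbers of faces of a convex polytope", Mathematika 17, 1970, 179-184.

14. R. Paturi, P. Pudlák & F. Zane: "Satisfiability coding lemma", Chicago Journal of Theoretical Computer Science, 1999, Article 11.

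15. R. Seidel: "The upper bound theorem for polytopes: an easy proof of its asymptotic version", Computational Geometry 5, 1995, 115-116.

16. R. Williams: "On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity in computational geometry", arXiv:1709.05282, 2017.
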